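\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\nn}[1]{\left\|#1\right\|_{\nu}}

\begin{document}

\title{Kernel intensity estimation with many rough spatial covariates:
the interactions that one point pattern can recover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel estimation of a covariate-dependent intensity relies on the joint
density of the covariates over the observation window. With many covariates
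this density does not exist, and it is unclear whether their effects can be
separated at all. In this paper we settle the question for
non-differentiable Gaussian covariates, with roughness indices
$H_1,\dots,H_p$, on a fixed window in $\R^d$. A nonparametric interaction
model can be recovered on an open set of covariate values if and only if each
of its interactions $S$ satisfies $\sum_{j\in S}H_j<d$. The number of
covariates is irrelevant. For exponential covariances in the plane, all
three-way interactions can be recovered, and no four-way interaction can.
The main step shows that, after a small trimming, the singular law of the
covariates and a smooth density define almost the same norm on the whole
infinite-dimensional model. We deduce minimax rates at combinations of
covariates that occur nowhere in the window, and we obtain an asymptotically
normal kernel estimator, a consistent smooth bootstrap and a consistent
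bandwidth selector.
\end{abstract}

\section{Introduction}

Patterns of wildfires, trees or cases of a disease usually come with maps of
environmental covariates, and one wants to know how the first-order intensity
responds to each of them. The nonparametric approach takes the intensity at
$u$ to be proportional to $\rho(Z(u))$, where $Z$ is the covariate and $\rho$
is unknown. \cite{Guan2008} and \cite{Baddeley2012} proposed kernel estimators
of $\rho$. For one covariate and a fixed window, \cite{Borrajo2017} obtained
the mean squared error, a smooth bootstrap and bandwidth selectors. They also
wrote down an estimator for $p$ covariates and left its theory open.

Several covariates have since been treated in other ways.
\cite{Giordano2023} derive posterior contraction rates when the window grows,
\cite{Yara2026} use independent replicates whose covariates have a positive
density, and \cite{Biscio2025} study the intensity surface fitted by random
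forests. Recovering the separate effects from one fixed window meets a
different obstacle. All the covariates are functions of the same two or three
coordinates, so when $p$ is large their values fill a null subset of $\R^p$.
A change in one covariate, with the others held fixed, then leads to a point
at which there are no data, however many events are observed.

The usual remedy is to keep only main effects and low-order interactions. Its
theory, see \cite{Stone1994} and \cite{Huang1998}, assumes a joint density
bounded away from zero. \cite{Mammen1999} and \cite{Wahl2014} reach the
accuracy of an oracle under conditions on bivariate densities or on angles and
Hilbert--Schmidt norms. \cite{Dong2022} prove that additive models extrapolate
when the design law is pairwise Gaussian and nondegenerate. The law generated
by one realisation of a random field has no Gaussian margins, its angles are
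unknown, and the variables of two interactions may have no joint density.
On degenerate supports, identifiability of interactions can indeed be lost,
see \cite{Kuskova2026}.

Our aim is to determine exactly which interaction models can be recovered when
the covariates are rough Gaussian fields. This class contains the field with
exponential covariance on which \cite{Borrajo2017} base two of their three
simulation models. Roughness is known to help in estimating a slope on a fixed
domain, see \cite{Datta2025}. It is also classical that a group $S$ of
covariates with indices $H_j$ has an occupation density when
$\sum_{j\in S}H_j<d$, see \cite{Pitt1978} and \cite{Geman1980}. That fact
concerns one group at a time. We prove that the same condition is necessary
and sufficient for recovering a sum of arbitrary functions of any number of
overlapping groups. To our knowledge this is new even for main effects. The
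recoverable order can exceed the dimension of the window.

Section 2 introduces the model. Section 3 contains the main theorems and the
minimax rates. In Section 4 we construct a kernel estimator and its bootstrap,
and in Section 5 we select the bandwidth. Section 6 gives some conclusions.
All proofs are in the appendices.

\section{Kernel intensity estimation with several covariates}

Let $X$ be a point process in $W\subset\R^d$, $d\ge1$, and let
$Z=(Z_1,\dots,Z_p)$ be a covariate known at every point of $W$. We write the
intensity as
\begin{equation}\label{eq:model}
\lambda(u)=m\,\rho(Z(u)),\qquad \rho=e^{F},
\end{equation}
where $m$ is a known scale that tends to infinity in the infill framework.
Suppose that the measure $B\mapsto|\{u\in W:Z(u)\in B\}|$ has a density
$g^\star$ on $\R^p$. Then the estimator of \citet[Section 8.2]{Borrajo2017}
is, in this notation,
\begin{equation}\label{eq:old}
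\hat\rho(z)=\frac1m\sum_{x\in X}\frac{\K_h(z-Z(x))}{g^\star(Z(x))},
\end{equation}
with $\K_h$ a $p$-variate kernel. In the plane, $g^\star$ does not exist for
three Lipschitz covariates, nor for four with exponential covariance.

Let $\Ss$ be a family of subsets of $\{1,\dots,p\}$ that contains the
singletons and is closed under taking subsets. Write $z_S=(z_j)_{j\in S}$. We
assume that $F$ lies in the interaction model
\[
\A=\Big\{z\mapsto\sum_{S\in\Ss}f_S(z_S):\ f_S\text{ bounded and Borel}\Big\},
\qquad k=\max_{S\in\Ss}|S| .
\]
For $k=1$ the intensity is a product of one factor per covariate. The pattern
depends on $F$ only through $F\circ Z$, which motivates the following notion.
Cubes always have sides parallel to the axes.

\begin{definition}
The recoverable region $\Omega$ is the union of all open cubes
$Q\subset\R^p$ for which there is $C<\infty$ with
\begin{equation}\label{eq:stab}
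\int_QF(z)^2\,dz\le C\int_WF(Z(u))^2\,du\qquad\text{for all }F\in\A .
\end{equation}
\end{definition}

The region depends only on $\Ss$ and on the covariate maps. Inequality
\eqref{eq:stab} holds on each of its compact subsets. The main effects and
interactions of $F$ on a cube are orthogonal, so \eqref{eq:stab} controls each
of them separately.

\section{A theoretical framework without a joint density}

We use the following conditions, where $\preceq$ is the order of Hermitian
matrices.
\begin{itemize}
\item[(A.1)] $W$ is bounded, open and connected, with Lipschitz boundary.
\item[(A.2)] $Z=M+Y$, where $M:\R^d\to\R^p$ is a bounded Lipschitz trend and
$Y$ is a centred stationary Gaussian field with continuous paths.
\item[(A.3)] $Y$ has a spectral density matrix $\Sigma$. For some
$H_1,\dots,H_p\in(0,1)$ and $c>0$, and all $\xi\in\R^d$,
\[
c\,\Sigma_0(\xi)\preceq\Sigma(\xi)\preceq c^{-1}\Sigma_0(\xi),\qquad
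\Sigma_0(\xi)=\operatorname{diag}\big((1+|\xi|)^{-d-2H_j}\big)_{j\le p}.
\]
\end{itemize}
Independent Mat\'ern fields with smoothness parameters $H_j$ satisfy (A.3), and
the exponential covariance has $H_j=1/2$. Correlation is allowed: for example,
one may take invertible linear combinations of fields with a common index. Put
\[
\eta=\max_{S\in\Ss}\ \sum_{j\in S}H_j .
\]

Our first result provides a substitute for the missing density $g^\star$. A
\emph{grid} is a partition of a half-open cube into translates of one box
$\prod_j[0,\delta_j)$, called cells. A \emph{step function} is constant on the
cells of a grid and vanishes outside the cube.

\begin{theorem}\label{th:main}
Assume (A.1) to (A.3) and $\eta<d$. With probability one there are step
functions $a_N:\R^p\to[0,1]$ and smooth positive functions $g_N^\star$ on
$\R^p$, $N=1,2,\dots$, with the following properties.
\begin{itemize}
\item[(a)] $|\{u\in W:a_N(Z(u))\ne1\}|\to0$.
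\item[(b)] For every continuous $\theta:\R^p\to(0,\infty)$ there are numbers
$\varepsilon_N\to0$ such that, for all large $N$ and all $F\in\A$,
\[
\Big|\int_W(a_N\theta F^2)(Z(u))\,du-\int_{\R^p}a_N\theta F^2g_N^\star\Big|
\le\varepsilon_N\int_{\R^p}a_N\theta F^2g_N^\star .
\]
\end{itemize}
\end{theorem}

When $H_1+\dots+H_p\ge d$, the two measures compared in (b) are mutually
singular. Even so, the error is relative, and one value of $N$ serves all
$F\in\A$, however irregular. The theorem leads to the following
characterisation.

\begin{theorem}\label{th:dich}
Under conditions (A.1) to (A.3), the following hold with probability one.
\begin{itemize}
\item[(a)] If $\eta<d$, then $\{u\in W:Z(u)\notin\Omega\}$ has Hausdorff
dimension at most $\eta$. In particular, the open set $\Omega$ contains $Z(u)$
for almost every $u\in W$.
\item[(b)] If $k=1$ and $d\ge2$, then
$\Omega=\prod_{j=1}^p(\inf_WZ_j,\sup_WZ_j)$.
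\item[(c)] If $\eta\ge d$, then $\Omega$ is empty. More precisely, for every
open cube $Q$ there is $F\in\A$, with bounded derivatives of all orders, that
vanishes on $Z(W)$ but not identically on $Q$.
\end{itemize}
\end{theorem}

For exponential covariances the highest recoverable order is therefore one on
the line, three in the plane and five in dimension three, whatever the number
of covariates. In the plane, pairwise interactions are recoverable for all
values of the $H_j$, and main effects are recoverable over their entire
ranges.

The same threshold governs large windows, where $\Omega$ comes to contain any
prescribed cube. Let $\bar g_W(z)=\int_Wp_u(z)\,du$, with $p_u$ the Gaussian
density of $Z(u)$.

\begin{theorem}\label{th:large}
Assume (A.1) to (A.3), and fix a cube $Q$ and $\varepsilon\in(0,1)$. Consider
the event that
\[
\Big|\int_W(1_QF^2)(Z(u))\,du-\int_QF^2\bar g_W\Big|
\le\varepsilon\int_QF^2\bar g_W\qquad\text{for all }F\in\A .
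\]
If $\eta<d$, its probability tends to one as $|W|\to\infty$. If $\eta\ge d$,
its probability is zero for every $W$.
\end{theorem}

The idea behind these results is a count. At spatial scale $r$ the field
receives about $r^{-d}$ independent perturbations, of size $r^{H_j}$ in
coordinate $j$. At that resolution $\A$ has about $r^{-\eta}$ parameters. We
reveal the field scale by scale, in the spirit of the spatially independent
martingales of \cite{Shmerkin2018}. At each scale we control the quadratic
form by matrix concentration, as in \cite{Rudelson1999} and
\cite{Spielman2011}. Two devices make this possible. An averaging identity
reduces the infinite-dimensional space $\A$ to a finite grid without any loss,
and a reweighting lemma of \cite{Cohen2015} neutralises the few cells of high
leverage. Part (c) of Theorem \ref{th:dich} follows a known covering method,
see \cite{Talagrand1995} and \cite{Dalang2017}.

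We now turn to estimation. For $\beta,L>0$, let $\F$ be the set of $F\in\A$
whose components $f_S$ can be chosen with H\"older norm
$\|f_S\|_{C^\beta}\le L$.
\begin{itemize}
\item[(A.4)] Given $Z$, the process $X$ is Poisson with intensity
\eqref{eq:model}, and $F\in\F$.
\end{itemize}
From here on $W$ is fixed and $m\to\infty$. Statistical statements are
conditional on $Z$ and hold for almost every realisation of it.

\begin{corollary}\label{co:rate}
Assume (A.1) to (A.4), and let $Q$ be a closed cube. If $\eta<d$ and
$Q\subset\Omega$, then
\[
\inf_{\hat\rho}\ \sup_{F\in\F}\ E\int_Q(\hat\rho-\rho)^2\ \asymp\
m^{-2\beta/(2\beta+k)} .
\]
If $\eta\ge d$, this risk is bounded away from zero for every $Q$.
\end{corollary}

Thus the rate of \cite{Stone1994} holds even when almost no point of $Q$ is a
value of the covariate. It is attained by maximising the Poisson likelihood
over a finite net of $\F$.

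\begin{remark}
The proof of Theorem \ref{th:main} uses only continuity of the trend $M$. Any
independent continuous field, Gaussian or not, may therefore be added to $Z$
in that theorem.
\end{remark}

\section{Kernel estimator and resampling bootstrap method}

In this section and the next we assume $\eta<d$ and two more conditions.
\begin{itemize}
\item[(A.5)] $K$ is a symmetric continuous probability density supported in
$[-1,1]$.
\item[(A.6)] $\beta>\max\{2,\ k/2+kd/(4\min_jH_j)\}$.
\end{itemize}
For main effects of planar fields with exponential covariance, (A.6) reads
$\beta>2$. Write $K_h=h^{-1}K(\cdot/h)$, $R(K)=\int K^2$ and
$\mu_2(K)=\int t^2K(t)\,dt$. In any dimension, $\K_h(y)=\prod_jK_h(y_j)$.

Split $X$ by independent thinning into independent Poisson processes $X'$ and
$X''$, with scales $m'=m/\log m$ and $m''=m-m'$. Let $\tilde F\in\F$ be the
estimator of Corollary \ref{co:rate} computed from $X'$, and
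$\tilde\rho=e^{\tilde F}$. For $z\in\Omega$ and small $h$, let $w_h$ minimise
$\int_Ww^2\tilde\rho(Z)\,du$ among the functions $w$ satisfying
\begin{equation}\label{eq:weights}
\int_Ww(u)\,G(Z(u))\,\tilde\rho(Z(u))\,du=(\K_h*G)(z)
\qquad\text{for all }G\in\A .
\end{equation}
By \eqref{eq:stab} the right side is a bounded linear functional of $G\circ Z$.
Hence $w_h$ exists, and it is the Riesz representer of this functional in the
closure of $\{G\circ Z:G\in\A\}$. For $p=1$ and $\tilde\rho=1$ it is the weight
$K_h(z-Z)/g^\star(Z)$ in \eqref{eq:old}. We define
\begin{equation}\label{eq:est}
\hat F_h(z)=(\K_h*\tilde F)(z)+\frac1{m''}\sum_{x\in X''}w_h(x)-1,
\qquad \hat\rho_h=e^{\hat F_h}.
\end{equation}
This is a one-step correction in the sense of \cite{Bickel1993}. It requires
no knowledge of the $H_j$ or of the law of $Z$.

For $S\in\Ss$, let $mq_S$ be the intensity function of the transformed process
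$Z_S(X)$; its existence is checked in Appendix E. With $\Delta$ the Laplacian,
put
\[
b(z)=\tfrac12\mu_2(K)\Delta F(z),\qquad
\sigma^2(z)=R(K)^k\sum_{S\in\Ss,\ |S|=k}\frac1{q_S(z_S)} .
\]

\begin{theorem}\label{th:clt}
Assume (A.1) to (A.6) and $\eta<d$. Let $h$ be deterministic or a function of
$X'$, with $mh^k\to\infty$ in probability and $mh^{k+4}=O_P(1)$. For
Lebesgue-almost every $z\in\Omega$ we have $0<\sigma^2(z)<\infty$ and
\[
\sqrt{mh^k}\,\big\{\hat F_h(z)-F(z)-h^2b(z)\big\}\ \xrightarrow{d}\
N(0,\sigma^2(z)).
\]
\end{theorem}

Each summand of $\sigma^2(z)$ is the asymptotic variance of a kernel estimator
of the log-intensity of $Z_S(X)$. This is the variance that one would have for
$f_S$ if all the other components were known. To first order, then, the absence
of a joint density costs nothing.

The bootstrap follows the smooth scheme of \cite{Cowling1996} and
\cite{Borrajo2017}. Draw a Poisson process $X^*$ on $W$ with intensity
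$m''\tilde\rho(Z)$. Define $\hat F_h^*(z)$ by \eqref{eq:est}, with $X^*$ in
place of $X''$ and the same $\tilde F$ and $w_h$.

\begin{theorem}\label{th:boot}
Under the conditions of Theorem \ref{th:clt}, for almost every $z\in\Omega$,
\[
\sup_{t\in\R}\Big|P^*\big\{\hat F^*_h(z)-\tilde F(z)\le t\big\}
-P\big\{\hat F_h(z)-F(z)\le t\mid X'\big\}\Big|\xrightarrow{P}0 .
\]
\end{theorem}

Bootstrap intervals for $\rho(z)$ thus have the nominal asymptotic coverage,
with no undersmoothing.

\section{Bootstrap bandwidth selection}

Theorem \ref{th:clt} gives $AMSE(h,z)=h^4b(z)^2+\sigma^2(z)/(mh^k)$. When
$b(z)\ne0$, its minimiser is
\[
h_{AMSE}=\Big(\frac{k\,\sigma^2(z)}{4\,m\,b(z)^2}\Big)^{1/(k+4)} .
\]
As in \cite{Cao1993}, the bootstrap error has a closed form:
\[
MSE^*(h,z)=\big\{(\K_h*\tilde F)(z)-\tilde F(z)\big\}^2
+\frac1{m''}\int_Ww_h^2\,\tilde\rho(Z)\,du .
\]
Let $\hat h_{\rm Boot}$ minimise it over $0<h\le1/\log m$.

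\begin{corollary}\label{co:band}
Assume (A.1) to (A.6) and $\eta<d$. For almost every $z\in\Omega$ with
$b(z)\ne0$, we have $\hat h_{\rm Boot}/h_{AMSE}\to1$ in probability, and
Theorems \ref{th:clt} and \ref{th:boot} hold with $h=\hat h_{\rm Boot}$.
\end{corollary}

\section{Conclusions}

For rough Gaussian covariates, what one point pattern can reveal is decided
one interaction at a time, by the inequality $\sum_{j\in S}H_j<d$. Below this
threshold the kernel, bootstrap and bandwidth theory for one covariate has a
counterpart for any number of them. At or above it, no amount of events
determines $\rho$ on an open set.

The results have limits. The constants depend on the realised maps and on $p$.
The covariates are taken to be known exactly, and interpolation from a coarse
network would remove the fine variation that the proof uses. For $k\ge2$ we
have not described the whole of $\Omega$. The pilot estimator is a theoretical
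device, and we have not studied finite sample behaviour.

\appendix
\makeatletter
\renewcommand{\@seccntformat}[1]{Appendix \csname the#1\endcsname\ -\ }
\makeatother

\section{Tools for the proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to
line. On a box $B=\prod_jB_j$, every $F\in\A$ has the usual ANOVA decomposition
$F=\sum_{S\in\Ss}F_S(z_S)$ for the uniform law. Its terms are orthogonal, so
the average of $F_S^2$ over $B_S$ is at most the average of $F^2$ over $B$.

\paragraph{Layers of the covariate.}
Let $\chi$ be smooth, even and supported in the ball of radius $1/2$ in $\R^d$,
with $\int\chi^2=1$. Let $Y^{(n)}$, $n\ge0$, be independent centred stationary
Gaussian fields with independent coordinates, the $j$th having covariance
$c_02^{-2nH_j}(\chi*\chi)(2^n\,\cdot)$. Since $\hat\chi$ decays rapidly,
\[
\sum_{n\ge0}2^{-n(d+2H_j)}\hat\chi(2^{-n}\xi)^2\le C(1+|\xi|)^{-d-2H_j}.
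\]
For small $c_0$, condition (A.3) shows that $\Sigma$ minus the spectral density
of $\sum_nY^{(n)}$ is positive semidefinite. After enlarging the probability
space we may therefore write
\[
Y=Y'+\sum_{n\ge0}Y^{(n)},
\]
where $Y'$ is an independent continuous stationary Gaussian field with a
spectral density. The series converges uniformly on $\overline W$ almost
surely, because $E\sup_W|Y^{(n)}_j|\le C2^{-nH_j}\sqrt{n+1}$. Restrictions of
$Y^{(n)}$ to sets at mutual distance at least $2^{-n}$ are independent.

Let $\G_n$ be generated by $Y',Y^{(0)},\dots,Y^{(n-1)}$, and put
$Z^{(n)}=M+Y'+\sum_{i<n}Y^{(i)}$. The density $\varphi_n$ of $Z(u)-Z^{(n)}(u)$
is a product of centred normal densities with standard deviations
$s_j2^{-nH_j}$, for constants $s_j>0$. Define
\[
g_n(z)=\frac1{|W|}\int_W\varphi_n(z-Z^{(n)}(u))\,du,\qquad
P_Z(B)=\frac{|\{u\in W:Z(u)\in B\}|}{|W|}.
\]
Then $g_n$ converges weakly to $P_Z$ almost surely, and
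\begin{equation}\label{eq:mart}
E[g_{n+1}(z)\mid\G_n]=g_n(z),\qquad E[P_Z(B)\mid\G_n]=\int_Bg_n .
\end{equation}
In particular, $P_Z$ almost surely gives no mass to a fixed hyperplane.

\paragraph{Three lemmas.}
For a given grid, let $\A^\square$ be the finite-dimensional space of
functions $\sum_{S\in\Ss}f_S(z_S)$ on its cube in which every $f_S$ is constant
on the projections of the cells.

\begin{lemma}\label{le:grid}
Let $\psi$ be a step function of any sign. If $\int F^2\psi\ge0$ for all
$F\in\A^\square$, then the same holds for all $F\in\A$.
\end{lemma}

\begin{proof}
Let $[z]$ be the lower corner of the cell containing $z$. Its $j$th coordinate
depends only on $z_j$. Hence, for $F\in\A$ and $v\in\prod_j[0,\delta_j)$, the
function $F_v(z)=F([z]+v)$ lies in $\A^\square$. The integral $\int F^2\psi$ is
the average over $v$ of $\int F_v^2\psi$.
\end{proof}

The next lemma is a weighted form of the reweighting theorem of
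\cite{Cohen2015}. We include a proof.

\begin{lemma}\label{le:weights}
Let $v_1,\dots,v_J\in\R^D$, $\pi_1,\dots,\pi_J>0$ and $\tau>0$. There are
$a_i\in[0,1]$ such that $\sum_{i:a_i<1}\pi_i\le D/\tau$ and
\[
a_iv_iv_i^\top\preceq\tau\sum_la_l\pi_lv_lv_l^\top\qquad\text{for every }i .
\]
\end{lemma}

\begin{proof}
For $s>0$ put $A=sI+\sum_la_l\pi_lv_lv_l^\top$. The function
$\log\det A-\tau\sum_l\pi_l\log a_l$ tends to infinity when some $a_l\to0$, so
it has a minimum on $(0,1]^J$. At the minimum,
$a_iv_i^\top A^{-1}v_i\le\tau$, with equality if $a_i<1$. Thus
$a_iv_iv_i^\top\preceq\tau A$, and
\[
\tau\sum_{i:a_i<1}\pi_i\le\sum_i\pi_ia_iv_i^\top A^{-1}v_i
=\operatorname{tr}(I-sA^{-1})\le D .
\]
Let $s\to0$ along a sequence on which the minimisers converge. Both conclusions
pass to the limit.
\end{proof}

The conclusions define a closed set of pairs $(\pi,a)$, so $a$ can be chosen as
a measurable function of $\pi$.

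\begin{lemma}\label{le:tropp}
Let $A_1,\dots,A_J$ be independent symmetric $D\times D$ random matrices with
$0\preceq A_i\preceq\ell I$ and $\sum_iEA_i\preceq2I$. For $0<s\le1$,
\[
P\Big\{\Big\|\sum_i(A_i-EA_i)\Big\|>s\Big\}\le2D\exp\{-s^2/(5\ell)\}.
\]
\end{lemma}

This is the matrix Bernstein inequality of \citet[Theorem 1.4]{Tropp2012}. The
centred summands have norm at most $\ell$, and their variances sum to at most
$2\ell I$.

\section{Proof of Theorems \ref{th:main} and \ref{th:large}}

Both theorems rest on one non-asymptotic bound.

\begin{proposition}\label{pr:key}
Suppose $\eta<d$. Fix $N\ge0$, $\tau>0$ and a grid on a cube $Q$ with sides
$\delta_j\le2^{-NH_j}$. Let $a,\nu\ge0$ be $\G_N$-measurable step functions on
this grid such that $ag_N\le\nu$ and
\begin{equation}\label{eq:lev}
\frac1{|B|}\int_BaF^2\le\tau\int F^2\nu
\qquad\text{for all cells $B$ and all }F\in\A .
\end{equation}
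Let $t\ge2$ be an upper bound for $2^N$, $\tau$, $|Q|$ and the number of cells.
Put
\[
\varepsilon=C_0\Big\{\Big(\frac{\tau\log t}{2^{Nd}|W|}\Big)^{1/2}
+\frac1t\Big\},
\]
where $C_0$ depends only on $d$, $p$, $\Ss$, the $H_j$ and the $s_j$. If
$\varepsilon\le1$, then with probability at least $1-1/t$,
\[
\Big|\int aF^2\,dP_Z-\int aF^2g_N\Big|\le\varepsilon\int F^2\nu
\qquad\text{for all }F\in\A .
\]
\end{proposition}

\begin{proof}
For a bounded function $\psi$ on $Q$, let $\nn{\psi}$ be the infimum of the
$s\ge0$ with $|\int F^2\psi|\le s\int F^2\nu$ for all $F\in\A$. It satisfies
the triangle inequality, and $|\psi|\le\psi'$ implies $\nn{\psi}\le\nn{\psi'}$.
The hypotheses give $\nn{ag_N}\le1$ and $\nn{a}\le\tau|Q|\le t^2$. We bound the
increment $a(g_{n+1}-g_n)$ for $n=N+i$, $i\ge0$. Write $t_i=2^it$.

\emph{Step 1: one location.}
Let $\phi=\prod_j\phi_j$ be any translate of $\varphi_{n+1}$. The ANOVA
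decomposition on a cell $B$ gives
\[
\int_BF^2\phi\le2^p\Big(\frac1{|B|}\int_BF^2\Big)\sum_{S\in\Ss}\
\prod_{j\in S}\Big(\delta_j\sup_{B_j}\phi_j\Big)
\prod_{j\notin S}\int_{B_j}\phi_j .
\]
Since $\phi_j$ is unimodal,
$\sum_{B_j}\delta_j\sup_{B_j}\phi_j\le1+2\delta_j\sup\phi_j\le C2^{iH_j}$.
Multiply the display by the value of $a$ on $B$, apply \eqref{eq:lev}, and sum
over the cells. This yields
\begin{equation}\label{eq:one}
\nn{a\phi}\le C\tau2^{i\eta}.
\end{equation}

\emph{Step 2: a finer grid.}
Divide each side of each cell into $\lceil t_i^{p+4}\rceil$ equal parts. The
new grid has at most $t_i^C$ cells. Let $\underline\varphi(z,x)$ be the infimum
of $\varphi_{n+1}(\cdot-x)$ over the new cell containing $z$. For each dyadic
cube $I\subset\R^d$ of side $2^{-n}$, put
\[
\psi_I(z)=\frac{a(z)}{|W|}\int_{I\cap W}\underline\varphi(z,Z^{(n+1)}(u))\,du .
\]
These are nonnegative step functions on the new grid. By \eqref{eq:one},
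\[
\nn{\psi_I}\le\ell_i:=\frac{C\tau}{2^{Nd}|W|}\,2^{-i(d-\eta)} .
\]
The Lipschitz constant of $\varphi_{n+1}$ is at most
$C2^{n(p+1)}\le Ct_i^{p+1}$. Hence
\[
0\le ag_{n+1}-\sum_I\psi_I\le Ct_i^{-3}a,\qquad
0\le ag_n-\sum_IE[\psi_I\mid\G_n]\le Ct_i^{-3}a,
\]
where the second bound follows from the first and \eqref{eq:mart}. Both
differences therefore have norm at most $C/t_i$.

\emph{Step 3: concentration.}
Condition on $\G_n$ and suppose $\nn{ag_n}\le2$. Give the space $\A^\square$ of
the new grid the inner product $\int FG\nu$, and factor out its null space. In
an orthonormal basis, the form $\int F^2\psi_I$ is a matrix $A_I$ of size at
most $t_i^C$, with
\[
0\preceq A_I\preceq\ell_i\,\mathrm{Id},\qquad
\sum_IE[A_I\mid\G_n]\preceq2\,\mathrm{Id}.
\]
Lemma \ref{le:grid}, applied to $s\nu\pm\psi$, shows that $\nn{\psi}$ equals
the operator norm of the matrix of $\psi$, for every linear combination $\psi$
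of the $\psi_I$ and their conditional means.

Split the cubes $I$ into $2^d$ classes by the parities of their coordinates.
Given $\G_n$, the matrix $A_I$ depends only on $Y^{(n)}$ restricted to $I$, so
the matrices in one class are independent. Apply Lemma \ref{le:tropp} to each
class with $s=C_1(\ell_i\log t_i)^{1/2}$ and $C_1$ large. We obtain, with
conditional probability at least $1-1/(2t_i)$,
\begin{equation}\label{eq:incr}
\nn{a(g_{n+1}-g_n)}\le2^dC_1(\ell_i\log t_i)^{1/2}+C/t_i .
\end{equation}

\emph{Step 4: summation.}
We have $\eta<d$ and $\log t_i\le(i+1)\log t$. For $C_0$ large, the right sides
of \eqref{eq:incr} thus sum to at most $\varepsilon\le1$. This justifies the
requirement $s\le1$ in Step 3. It also shows that $\nn{ag_n}\le2$ as long as
\eqref{eq:incr} has held at all earlier steps. The probability of a first
failure is at most $\sum_i1/(2t_i)=1/t$. Outside this event,
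$\nn{a(g_n-g_N)}\le\varepsilon$ for all $n\ge N$.

Since $P_Z$ does not charge the cell boundaries, weak convergence gives the
conclusion for every $F$ with continuous components. For general $F\in\A$,
approximate each $f_S$ by bounded continuous functions, in $L^2$ of the
$S$-margin of the finite measure $P_Z+1_Q\,dz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $Q=[-R,R)^p$ with $R$ an integer. We carry out the construction for every
$R$, and at the end take $R$ so large that $Z(\overline W)$ is interior to $Q$.
For large $N$, choose a grid on $Q$ with
\[
\tfrac12N^{-2}2^{-NH_j}\le\delta_j\le N^{-2}2^{-NH_j}.
\]
Its space $\A^\square$ has dimension $D\le CN^{2p}2^{N\eta}$. For a cell $B$,
let $3B$ be the closed concentric box with tripled sides. Put $\zeta=2^{-Nd}$.

Separating the points within $N$ standard deviations of the origin from the
others gives, for large $N$,
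\[
s_j2^{-NH_j}|\partial_j\varphi_N|\le N\varphi_N+C2^{Np}e^{-N^2/4}
\le N(\varphi_N+\zeta).
\]
The same bound holds for $g_N$, by averaging. Hence $g_N+\zeta$ varies by a
factor at most $3/2$ on each $3B$, for large $N$. Call $B$ \emph{retained} if
$\inf_Bg_N\ge\zeta$. Then
\begin{equation}\label{eq:harnack}
\sup_{3B}g_N\le2\inf_Bg_N\ \text{ if $B$ is retained},\qquad
\sup_{3B}g_N\le2\zeta\ \text{ otherwise}.
\end{equation}

Apply Lemma \ref{le:weights} to the retained cells, with $v_B$ the evaluation
functional at $B$ on $\A^\square$, $\pi_B=\int_Bg_N$ and $\tau=2^{Nd}/N^3$. Let
$a_N$ take the resulting values on the retained cells and vanish elsewhere. Let
$\nu=a_N\sup_Bg_N$ on each cell $B$. Then
\[
a_Ng_N\le\nu\le2a_Ng_N .
\]
Condition \eqref{eq:lev} holds on $\A^\square$ by Lemma \ref{le:weights}, and
so on $\A$ by Lemma \ref{le:grid}.

Let $U_N$ be the union of the boxes $3B$ over the cells on which $a_N<1$. By
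\eqref{eq:mart} and \eqref{eq:harnack},
\[
E\,P_Z(U_N)\le2\cdot3^p\,(D/\tau+\zeta|Q|)\le CN^{2p+3}2^{-N(d-\eta)} .
\]
Markov's inequality and the Borel--Cantelli lemma give, almost surely for all
large $N$,
\begin{equation}\label{eq:bad}
P_Z(U_N)\le N^{2p+5}\,2^{-N(d-\eta)} .
\end{equation}
This proves (a).

For (b), take $g_N^\star=|W|g_N$. Fix $\theta$, scaled so that $\theta\le1$ on
$Q$, and let $\theta_N$ be its infimum on each cell. Then
$\theta_N/\theta\to1$ uniformly on $Q$. Proposition \ref{pr:key} applies to
$a=a_N\theta_N$, with the same $\nu$ and $\tau$ and with $t=2^{(d+p+1)N}$. It
gives $\varepsilon=O(1/N)$, with summable failure probabilities. Since
$\nu\le C_\theta a_N\theta g_N$, statement (b) follows almost surely for this
$\theta$. It then holds simultaneously for a countable family that is uniformly
dense among the positive continuous functions on $\overline Q$. Both integrals
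in (b) are increasing and homogeneous in $\theta$, so (b) extends to every
$\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:large}]
The case $\eta\ge d$ follows from Theorem \ref{th:dich}(c), proved below.
Suppose $\eta<d$; we may take $Q$ half-open. Apply Proposition \ref{pr:key}
with $N=0$, a fixed grid, $a=1_Q$, $\nu=(\sup\varphi_0)1_Q$ and $t=|W|$.
Condition \eqref{eq:lev} holds with a constant $\tau$, so the error in the
proposition tends to zero.

Now $Eg_0=\bar g_W/|W|$ is bounded below on $Q$ uniformly in $W$, because $M$ is
bounded. It remains to show that $\sup_Q|g_0-Eg_0|\to0$ in probability. Let
$\Gamma$ be the covariance function of $Y'$. The gradient of $\varphi_0$ is
bounded, so the Gaussian covariance identity gives
\[
\operatorname{Var}g_0(z)\le\frac C{|W|^2}\int_W\int_W\|\Gamma(u-u')\|\,du\,du' .
\]
By the Riemann--Lebesgue lemma $\Gamma$ vanishes at infinity, so this tends to
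zero as $|W|\to\infty$. The functions $g_0$ are uniformly Lipschitz, which
makes the convergence uniform on $Q$.
\end{proof}

\section{Proof of Theorem \ref{th:dich}}

\paragraph{Part (a).}
Let $\mathcal E=\{u\in W:Z(u)\notin\Omega\}$, a relatively closed set. We keep
the construction above. For large $N$, Theorem \ref{th:main}(b) with $\theta=1$
gives \eqref{eq:stab} on the union of the cells where $a_N=1$. Hence, for
$u\in\mathcal E$, the point $Z(u)$ lies in the closure of a cell where $a_N<1$.

By (A.3) and Kolmogorov's criterion, $Z_j$ is H\"older continuous of every
order below $H_j$. Fix $\epsilon>0$. For large $N$, the inequality
$|u-u'|\le2^{-N(1+\epsilon)}$ therefore implies $|Z_j(u)-Z_j(u')|\le\delta_j$
for all $j$. So $Z$ maps the $2^{-N(1+\epsilon)}$-neighbourhood of $\mathcal E$
in $W$ into $U_N$. By \eqref{eq:bad}, every compact subset of $\mathcal E$ has
upper box dimension at most $d-(d-\eta)/(1+\epsilon)$. Let $\epsilon\to0$.

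\paragraph{Part (b).}
Write $I_j=(\inf_WZ_j,\sup_WZ_j)$. Functions of $z_j$ supported outside
$\overline{I_j}$ show that $\Omega\subset\prod_jI_j$.

Here $\eta<1\le d-1$. A relatively closed set of zero $(d-1)$-dimensional
Hausdorff measure does not disconnect a domain, so $W\setminus\mathcal E$ is
connected and dense in $W$. Its image under $Z_j$ thus contains $I_j$. Hence
every $x\in I_j$ is the $j$th coordinate of a point of $\Omega$.

Let $F=\sum_jf_j(z_j)$ satisfy $\int_WF(Z)^2\le1$. On a cube, the variance of
$F$ is the sum of the variances of the $f_j$. By \eqref{eq:stab}, each
$x\in I_j$ then lies in an open interval on which $f_j$ is within $L^2$
distance $C$ of a constant. The interval and $C$ do not depend on $F$. The
constants of two overlapping intervals differ by a bounded amount. So, on any
compact interval $J_j\subset I_j$, there is a number $c_j$ with
$\|f_j-c_j\|_{L^2(J_j)}\le C$. Enlarge the $J_j$ until $\prod_jJ_j$ contains a
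cube satisfying \eqref{eq:stab}. Then $|\sum_jc_j|\le C$, and \eqref{eq:stab}
holds on $\prod_jJ_j$.

\paragraph{Part (c).}
Let $S$ be any set with $\sum_{j\in S}H_j\ge d$. We show that the compact set
$Z_S(\overline W)$ is almost surely Lebesgue null. For $S\in\Ss$, a smooth bump
in $z_S$ supported in $Q_S\setminus Z_S(\overline W)$ is then the required $F$.

Fix $\epsilon\in(0,1/5)$. For a large integer $n$, put $\gamma=2^n$ and
$r_i=\gamma^{-2i}$, $i=1,\dots,n$. For fixed $u$, consider the fields
\[
T_i(x)=\Big(r_i^{-H_j}\{Y_j(u+r_ix)-Y_j(u)\}\Big)_{j\in S},\qquad
x\in[-1,1]^d .
\]
Write $T_i=T_i'+T_i''$, where $T_i'$ comes from the frequencies
$\gamma^{2i-1}\le|\xi|<\gamma^{2i+1}$ in the spectral representation of $Y$.
The $T_i'$ are independent. After rescaling, coordinate $j$ has spectral
density at most $C|\xi|^{-d-2H_j}$, and $T_i''$ involves only $|\xi|<1/\gamma$
and $|\xi|\ge\gamma$. With $\alpha=\min_j\min(H_j/2,1-H_j)$, integration gives
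\[
E|T_i'(x)-T_i'(y)|^2\le C|x-y|^{2\alpha},\qquad
E|T_i''(x)-T_i''(y)|^2\le C\gamma^{-2\alpha}|x-y|^{2\alpha}.
\]
Dudley's bound yields $E\sup|T_i''|\le C\gamma^{-\alpha}$. The laws of the
$T_i'$ are uniformly tight, so a fixed finite family of uniform balls of radius
$\epsilon$ carries half of each of them. By Anderson's inequality,
$P(\sup|T_i'|\le\epsilon)\ge\pi$ for some $\pi>0$ not depending on $i$, $n$ or
$u$. Therefore
\[
P\big(\sup|T_i|>2\epsilon\text{ for all }i\le n\big)\le
\omega_n:=(1-\pi)^n+Cn2^{-\alpha n}/\epsilon\longrightarrow0 .
\]

Cover $\overline W$ by finitely many unit dyadic cubes. Call a dyadic subcube
$I$ of side $r_i$ \emph{good} if $Z_j$ oscillates on it by at most
$5\epsilon r_i^{H_j}$ for every $j\in S$. Then $|Z_S(I)|\le5\epsilon|I|$. The
maximal good cubes are disjoint, so their images have total volume at most
$C\epsilon$.

For large $n$ the trend contributes at most $\epsilon r_i^{H_j}$ to these
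oscillations. Taking $u$ to be its centre, a given cube $I$ of side $r_n$ thus
lies in no good cube with probability at most $\omega_n$. All moments of the
rescaled oscillations are bounded, so $E|Z_S(I)|^2\le C|I|^2$. By the
Cauchy--Schwarz inequality,
$E|Z_S(\overline W)|\le C\epsilon+C\omega_n^{1/2}$. Let $n\to\infty$ and then
$\epsilon\to0$. \qed

\section{Proof of Corollary \ref{co:rate}}

Given Theorem \ref{th:dich}, the arguments are standard. Write
$\|G\|_W^2=\int_WG(Z)^2\,du$ and $\delta=m^{-\beta/(2\beta+k)}$. There is a
$\delta$-net $\mathcal N\subset\F$ for the uniform norm on $Z(\overline W)$
with $\log|\mathcal N|\le C\delta^{-k/\beta}=Cm\delta^2$, see
\citet[Theorem 2.7.1]{Vaart1996}. Let $\tilde F$ maximise
\[
\mathcal L(G)=\sum_{x\in X}G(Z(x))-m\int_We^{G(Z)}\,du
\]
over $\mathcal N$, and let $G_0\in\mathcal N$ be within $\delta$ of $F$. The
exponential formula for Poisson processes gives, for $G\in\mathcal N$,
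\begin{align*}
\log Ee^{\{\mathcal L(G)-\mathcal L(G_0)\}/2}
&=m\int_W\Big\{-\tfrac12(e^{G/2}-e^{G_0/2})^2
+(e^F-e^{G_0})(e^{(G-G_0)/2}-1)\Big\}(Z)\,du\\
&\le-cm\|G-G_0\|_W^2+Cm\delta^2 .
\end{align*}
As $\mathcal L(\tilde F)\ge\mathcal L(G_0)$, summing over $G$ gives
$E\exp(cm\|\tilde F-G_0\|_W^2)\le|\mathcal N|e^{Cm\delta^2}$. By Jensen's
inequality,
\begin{equation}\label{eq:pilot}
E\|\tilde F-F\|_W^2\le Cm^{-2\beta/(2\beta+k)} .
\end{equation}
Applying \eqref{eq:stab} to $\tilde F-F$ proves the upper bound for
$e^{\tilde F}$.

For the lower bound, take $S\in\Ss$ with $|S|=k$, and divide $Q_S$ into $n^k$
equal cubes, where $n=\lceil m^{1/(2\beta+k)}\rceil$. At least half of them
have a preimage under $Z_S$ of measure at most $2|W|n^{-k}$. On each of these,
let $F$ be either zero or a smooth bump in $z_S$ of height $cn^{-\beta}$. For
small $c$ all these functions lie in $\F$. Switching one bump changes $\rho$ by
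at least $c'n^{-2\beta-k}$ in squared $L^2(Q)$ distance. The Kullback--Leibler
divergence between the two laws of $X$ is at most $Cmn^{-2\beta-k}\le C$.
Assouad's lemma \citep[Theorem 2.12]{Tsybakov2009} gives a risk of at least
$c''n^{-2\beta}$.

If $\eta\ge d$, compare $F=0$ with a small multiple of the function in Theorem
\ref{th:dich}(c). They differ on $Q$ and give $X$ the same law. \qed

\section{Proof of the results of Sections 4 and 5}

Fix a realisation of $Z$ satisfying Theorem \ref{th:main}. Let $\|\cdot\|$ be
the norm of $L^2(W,\rho(Z)\,du)$, and let $\Lambda$ be the image of
$\rho(Z)\,du$ under $Z$. Sums over $S$ run over the members of $\Ss$ of size
$k$.

Apply Theorem \ref{th:main} with $\theta=\rho$. Indicators of null sets show
that each margin of $\Lambda$ indexed by a member of $\Ss$ has a density $q_S$.
The functions $\nu_N=(1-\varepsilon_N)a_N\rho g_N^\star$ satisfy
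\begin{equation}\label{eq:minor}
\int G^2\nu_N\le\|G\circ Z\|^2\quad(G\in\A),\qquad
\int\nu_N\to\Lambda(\R^p).
\end{equation}
Their margins $\nu_{N,S}$ are thus at most $q_S$ almost everywhere, and
converge to $q_S$ in $L^1$. We pass to a subsequence converging almost
everywhere.

Almost every $z\in\Omega$ has the following properties, for all $S,T\in\Ss$ of
size $k$.
\begin{itemize}
\item[(i)] No coordinate of $z$ is a grid value of any $a_N$.
\item[(ii)] $z_S$ is a Lebesgue point of $q_S$, and
$\nu_{N,S}(z_S)\to q_S(z_S)\in(0,\infty)$.
\item[(iii)] $\Lambda\{y:|y_j-z_j|\le h\text{ for }j\in S\cup T\}
=O(h^{|S\cup T|})$.
\end{itemize}
Positivity in (ii) follows from \eqref{eq:stab} applied to indicators. Property
(iii) is the differentiation theorem for finite measures, singular or not. Fix
such a $z$ and write $\sigma^2=\sigma^2(z)$. Let $\bar w_h$ be defined as $w_h$
with $\rho$ in place of $\tilde\rho$, and put
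\[
w_h^0(u)=\sum_S\frac{\K_h(z_S-Z_S(u))}{q_S(z_S)} .
\]

\begin{lemma}\label{le:oracle}
As $h\to0$, $h^k\|w_h^0\|^2\to\sigma^2$ and $h^k\|\bar w_h-w_h^0\|^2\to0$.
\end{lemma}

\begin{proof}
In $h^k\|w_h^0\|^2$, the diagonal terms sum to $\sigma^2+o(1)$ by (ii), and the
others are $O(h)$ by (iii). By \eqref{eq:weights}, the inner product of
$\bar w_h$ and $w_h^0$ is exactly $h^{-k}\sigma^2$. It therefore suffices to
prove that
\begin{equation}\label{eq:limsup}
\limsup_{h\to0}h^k\|\bar w_h\|^2\le\sigma^2 .
\end{equation}
Now $\|\bar w_h\|$ is the supremum of $(\K_h*G)(z)$ over $G\in\A$ with
$\|G\circ Z\|\le1$. The estimates below are uniform over such $G$. Put
\[
\psi_S(y_S)=\prod_{j\in S}(K_h-K_{\sqrt h})(z_j-y_j).
\]
It differs from $\K_h(z_S-\cdot)$ by $o(h^{-k/2})$ in $L^2(\R^k)$. On a cube
around $z$ satisfying \eqref{eq:stab}, the ANOVA terms $G_T$ of $G$ are bounded
in $L^2$. Those with $|T|<k$ contribute $O(h^{-(k-1)/2})$ to $(\K_h*G)(z)$.
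Hence
\[
(\K_h*G)(z)=\sum_S\int\psi_SG_S+o(h^{-k/2}).
\]

The function $\psi_S$ integrates to zero in each of its variables, and every
other member of $\Ss$ omits a variable of $S$. So
$\int\psi_S(y_S)G(y_S,y')\,dy_S$ is the same for all values $y'$ of the
remaining coordinates, inside or outside the cube, and it equals
$\int\psi_SG_S$. Fix a large $N$ and average over $y'$:
\[
\sum_S\int\psi_SG_S=\int G(y)\sum_S\psi_S(y_S)\,
\frac{\nu_N(z_S,y_{S^c})}{\nu_{N,S}(z_S)}\,dy .
\]
By (i), $\nu_N(z_S,y_{S^c})=(1+o(1))\nu_N(y)$ uniformly on the support of
$\psi_S$. By \eqref{eq:minor} and the Cauchy--Schwarz inequality, the square of
the last display is thus at most
\[
(1+o(1))\int\Big(\sum_S\frac{|\psi_S|}{\nu_{N,S}(z_S)}\Big)^2\nu_N
=(1+o(1))\,\frac{R(K)^k}{h^k}\sum_S\frac1{\nu_{N,S}(z_S)} .
\]
Here the cross terms are $O(h^{-|S\cap T|})$, since $\nu_N$ is bounded with
bounded support. Let $h\to0$ and then $N\to\infty$ to obtain \eqref{eq:limsup}.
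\end{proof}

\paragraph{The pilot.}
Put $V=(F-\tilde F)\circ Z$. For every $\alpha<\min_jH_j$, its
$\alpha$-H\"older norm is bounded uniformly in $\tilde F\in\F$. So
$|V|\ge\|V\|_\infty/2$ on the intersection of $W$ with a ball, centred in
$\overline W$, of radius $c\|V\|_\infty^{1/\alpha}$. By (A.1),
$\|V\|_\infty\le C\|V\|^{2\alpha/(2\alpha+d)}$. Condition (A.6) lets us choose
$\alpha$ with
\[
\frac{\beta}{2\beta+k}\Big(1+\frac{2\alpha}{2\alpha+d}\Big)>\frac12 .
\]
Then \eqref{eq:pilot}, with $m'$ in place of $m$, gives
\begin{equation}\label{eq:V}
\|V\|_\infty=o_P(1),\qquad\|V\|\,\|V\|_\infty=o_P(m^{-1/2}).
\end{equation}
Testing the equations for $w_h$ and $\bar w_h$ against $w_h-\bar w_h$ gives
\[
\int_W(w_h-\bar w_h)^2\tilde\rho(Z)
=\int_W\bar w_h(w_h-\bar w_h)(\rho-\tilde\rho)(Z).
\]
Hence $\|w_h-\bar w_h\|\le C\|V\|_\infty\|\bar w_h\|$. With Lemma
\ref{le:oracle}, uniformly in $0<h\le1/\log m$,
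\begin{equation}\label{eq:w}
h^k\|w_h-w_h^0\|^2=o_P(1),\qquad
h^k\int_Ww_h^2\,\tilde\rho(Z)=\sigma^2+o_P(1).
\end{equation}
By \eqref{eq:stab}, $\tilde F-F\to0$ in probability in $L^2$ of a cube around
$z$. It is bounded in $C^\beta$ with $\beta>2$, so by compactness the
convergence holds in $C^2$. Taylor's formula gives, uniformly in the same
range,
\begin{equation}\label{eq:bias}
(\K_h*F-F)(z)=h^2\{b(z)+o(1)\},\qquad
(\K_h*\tilde F-\tilde F)(z)=h^2\{b(z)+o_P(1)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Equation \eqref{eq:weights} with $G=1+F-\tilde F$ gives
\[
\hat F_h(z)-(\K_h*F)(z)=
\Big\{\frac1{m''}\sum_{x\in X''}w_h(x)-\int_Ww_h\rho(Z)\Big\}
+\int_Ww_h\tilde\rho(Z)(e^V-1-V).
\]
The last term is at most $C\|w_h\|\,\|V\|\,\|V\|_\infty$ in absolute value,
which is $o_P((mh^k)^{-1/2})$ by \eqref{eq:V} and \eqref{eq:w}.

Given $X'$, the term in braces is a centred Poisson sum. Multiply it by
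$\sqrt{mh^k}$. By \eqref{eq:w}, replacing $w_h$ by $w_h^0$ changes it by a
variable of conditional variance $o_P(1)$. The resulting sum has variance
tending to $\sigma^2$ and jumps at most $C(mh^k)^{-1/2}$. Its cumulants of order
three and more therefore tend to zero, and it is asymptotically
$N(0,\sigma^2)$, conditionally on $X'$ in probability. Now use \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boot} and Corollary \ref{co:band}]
Since $\int_Ww_h\tilde\rho(Z)=1$, the variable
$\hat F_h^*(z)-(\K_h*\tilde F)(z)$ is exactly a centred Poisson sum under
$P^*$. This gives the formula for $MSE^*$. The ratio $\tilde\rho(Z)/\rho(Z)$
tends to one uniformly in probability, so the preceding argument gives the same
normal limit for this sum. By \eqref{eq:bias}, the two biases differ by
$o_P(h^2)=o_P((mh^k)^{-1/2})$. P\'olya's theorem now yields Theorem
\ref{th:boot}.

If $b(z)\ne0$, then \eqref{eq:w} and \eqref{eq:bias} show that
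$MSE^*(h,z)/AMSE(h,z)\to1$ in probability, uniformly in $0<h\le1/\log m$. The
criterion is continuous in $h$ by \eqref{eq:stab} and (A.5), so it has a
minimiser with probability tending to one. Finally,
\[
\frac{AMSE(s\,h_{AMSE},z)}{AMSE(h_{AMSE},z)}=\frac{ks^4+4s^{-k}}{k+4}
\]
has its unique minimum at $s=1$ and diverges at $0$ and $\infty$. Hence
$\hat h_{\rm Boot}/h_{AMSE}\to1$ in probability. As $\hat h_{\rm Boot}$ depends
only on $X'$, Theorems \ref{th:clt} and \ref{th:boot} apply to it.
\end{proof}

\end{document}
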